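# A short proof of the convergence of the Distributed Bayesian algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributed Bayesian (D-Bay) algorithm of Fransman et al. solves continuous Distributed Constraint Optimization Problems (DCOPs) by nesting Bayesian optimization along a pseudo-tree. This paper gives a short, self-contained proof of its two guarantees: the kernel scale theorem, and convergence to the global optimum for Lipschitz continuous utility functions. The first follows from the fact that a minimum is at most a weighted average. The second then takes one application of the pigeonhole principle and an induction over the tree. No matrix inverse, density theorem or reproducing kernel Hilbert space is needed. The proof holds for every positive kernel scale and bounds the error by $O(1/n)$ when every agent selects $n$ samples per message.

## 1. Introduction

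In a DCOP, several agents choose the values of their own variables so as to maximize an aggregate of utility functions. When the domains are intervals, the agents must also decide which values to try. In D-Bay (Fransman et al., 2020, 2023), they do so by maximizing the expected improvement under a Gaussian process model with the Dirichlet kernel.

The analysis of Fransman et al. (2020) makes two claims. Their Theorem 1 says that the posterior mean plus one standard deviation dominates the Lipschitz upper bound function, provided that the kernel scale is at least the Lipschitz constant. From this they conclude that D-Bay converges to the global optimum.

This paper proves both claims, in three steps. Firstly, the kernel scale theorem is obtained by averaging two bounds. Secondly, the same inequality is used to bound the error of a single agent, assuming only that its observations lie *above* a Lipschitz function. Lastly, this one-sided assumption is shown to pass from children to parents.

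Section 2 reviews earlier proofs. Sections 3 to 5 fix the problem, the sampling rule and the algorithm. Section 6 contains the proofs, Section 7 gives an example, and Section 8 concludes.

## 2. Existing convergence proofs

Three lines of work are relevant.

**The analysis of D-Bay.** Fransman et al. (2020), the version to which all comparisons here refer, compute the posterior from the tridiagonal inverse Gramian of Ding and Zhang (2018). They prove their Theorem 1 by locating the peak of the upper bound function between two samples and estimating each side separately. Three lemmas on regions of the domain connect this result to Theorem 6 of Vazquez and Bect (2010), which gives dense sampling for almost every function drawn from the prior. The step from one agent to the tree assumes that children return exact optima.

**Expected improvement.** Locatelli (1997) proved dense sampling of continuous functions under a Brownian motion prior. Vazquez and Bect (2010) also proved it for functions in the reproducing kernel Hilbert space (RKHS) of a suitable kernel. Bull (2011) obtained rates on that space, of order $n^{-1/2}$ for univariate stationary kernels of Brownian roughness. Lemma 1 below borrows the central idea of these last two papers: compare the acquisition value at an unexplored point with its value at a sample of small variance. The ratio of values of $h$ in our constant also follows Bull. The standard RKHS error bound offers another route to the kernel scale theorem, but it requires identifying the space and its norm. All of these results concern exact observations of a continuous function, which an agent with children need not have (Section 7).

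**Lipschitz optimization.** The upper bound function is due to Piyavskii (1972) and Shubert (1972). Bouttier et al. (2020) analyze their method by packing arguments and allow perturbed observations. Nested univariate optimization is classical (Strongin & Sergeyev, 2000), as is the estimate for linear interpolation behind the first inequality of Theorem 1.

What is added here is the combination of that estimate with a one-sided hypothesis on the observations. None of the cited results is used in the proofs.

## 3. Continuous DCOPs

A continuous DCOP consists of the following.

- Agents $a_1,\dots,a_N$, where $a_i$ controls a variable $x_i$ in a compact interval, rescaled to $[0,1]$. Since the kernel is univariate, an agent with several variables acts as a chain of agents with one variable each.
- Finitely many Lipschitz continuous utility functions, each depending on some of the variables. Every variable occurs in at least one of them.
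- An operator $\eta$, the sum or the maximum, which combines the utility functions into the objective $G$ to be maximized.

Besides associativity and commutativity, only the following property of $\eta$ is used:

$$
\beta_j\ge\alpha_j-e_j \text{ and } e_j\ge0 \text{ for all } j
\quad\Longrightarrow\quad
\eta(\beta_1,\dots,\beta_m)\ge\eta(\alpha_1,\dots,\alpha_m)-\sum_j e_j. \tag{1}
$$

The agents are arranged in a pseudo-tree. This is a rooted tree in which the variables of each utility function lie on one path from the root $a_1$. Each function is allocated to the lowest agent on whose variable it depends. Let $F_i$ be the set of functions allocated to $a_i$, and let $C_i$ index the children of $a_i$.

Let $G_i(p,t,w)$ be the aggregate of all functions allocated within the subtree of $a_i$. Here $p$ assigns the ancestors of $a_i$, $t$ is the value of $x_i$, and $w$ assigns the descendants. Then $G_1=G$ and

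$$
G_i=\eta\big((f)_{f\in F_i},\,(G_k)_{k\in C_i}\big). \tag{2}
$$

Let $L_i$ be a Lipschitz constant of $G_i$ in $t$ that is valid for all $p$ and $w$. By (1), one may take the sum of the Lipschitz constants of the utility functions that depend on $x_i$.

## 4. Sample selection

### 4.1 Probabilistic model

Consider observations $(t_s,y_s)$, ordered as $0=t_1<\dots<t_S=1$, and let $y^+=\max_s y_s$. The Dirichlet kernel with scale $\lambda>0$ is

$$
\kappa(t,t')=\lambda^2\big(\min(t,t')-tt'\big).
$$

For $t\in[t_{s-1},t_s]$, put $u=t-t_{s-1}$ and $v=t_s-t$. The posterior mean and variance are

$$
\mu(t)=\frac{v\,y_{s-1}+u\,y_s}{u+v},\qquad
\sigma^2(t)=\lambda^2 r(t),\qquad\text{where } r(t)=\frac{uv}{u+v}. \tag{3}
$$

These are the formulas with which Fransman et al. work. Because $\kappa$ vanishes at $0$ and $1$, they presuppose that the prior mean is the line through the two endpoint observations. Appendix A derives them. From (3),

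$$
\mu(t)\le y^+,\qquad r(t)\le\frac{u+v}{4}\le\frac14,\qquad r(t)\le\min(u,v)=\min_s|t-t_s|. \tag{4}
$$

### 4.2 Acquisition function

Let $Z$ be a standard normal variable with distribution function $\Phi$ and density $\phi$. The function

$$
h(\theta)=\mathbb E\max(\theta+Z,0)=\theta\,\Phi(\theta)+\phi(\theta)
$$

is positive and strictly increasing. The expected improvement, with the exploration parameter $\xi=0$ used in the convergence claim of Fransman et al., is

$$
q(t)=\sigma(t)\,h\!\left(\frac{\mu(t)-y^+}{\sigma(t)}\right) \tag{5}
$$

away from the samples, and $q=0$ at the samples. By (4), $0\le q\le h(0)\sigma$, so $q$ is continuous. It therefore has a maximizer, and no maximizer is an earlier sample.

A *run* starts by observing any finite set of initial samples that contains $0$ and $1$. It then repeatedly observes a maximizer of $q$, with ties broken arbitrarily. These later samples are called *selected*.

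## 5. The D-Bay algorithm

After the pseudo-tree has been built and the functions allocated, D-Bay has two further phases.

**Sample propagation.** On receiving an assignment $p$ of its ancestors, agent $a_i$ starts a new run with kernel scale $\lambda_i$. To observe a sample $t$, it sends $(p,t)$ to its children, waits for their replies $U_k(p,t)$, and records

$$
y=\eta\big((f(p,t))_{f\in F_i},\,(U_k(p,t))_{k\in C_i}\big). \tag{6}
$$

When the run stops, the agent stores a best sample and replies with the largest observed value, denoted $U_i(p)$. The root performs one run, with $p$ empty. Any stopping rule is allowed under which each run of $a_i$ has at least $n_i\ge1$ selected samples. The samples of a run are distinct, so no agent receives the same $p$ twice.

**Assignment propagation.** Starting at the root, each agent receives the final values $p$ of its ancestors. It adopts the best sample $\hat t$ stored for $p$ and sends $(p,\hat t)$ to its children. The resulting assignment is denoted $\hat x$.

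## 6. Theoretical analysis

Section 6.1 treats one run, and Section 6.2 treats the tree.

### 6.1 Convergence of a single run

**Definition 1.** For $L\ge0$, the upper bound function of the observations is

$$
\bar f(t)=\min_s\big(y_s+L|t-t_s|\big).
$$

The last sentence of the next result is Theorem 1 of Fransman et al. (2020).

**Theorem 1.** *For any observations that include samples at $0$ and $1$, and all $t\in[0,1]$,*

$$
\bar f(t)-\mu(t)\;\le\;2L\,r(t)\;\le\;\frac L\lambda\,\sigma(t).
$$

*In particular, $\mu+\sigma\ge\bar f$ on $[0,1]$ if $\lambda\ge L$.*

*Proof.* Let $t\in[t_{s-1},t_s]$. Both $y_{s-1}+Lu$ and $y_s+Lv$ are at least $\bar f(t)$, and hence so is their weighted average:

$$
\bar f(t)\le\frac{v\,(y_{s-1}+Lu)+u\,(y_s+Lv)}{u+v}=\mu(t)+2L\,r(t).
$$

Since $r\le1/4$, we have $2r\le\sqrt r=\sigma/\lambda$. ∎

To state the error of a run, define $c(\rho)=2\big(h(0)/h(-\rho)\big)^2$. This function is increasing. From $h(0)<0.399$ and $h(-1)>0.0833$ we get $c(1)<46$.

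**Lemma 1.** *Let $g:[0,1]\to\mathbb R$ have Lipschitz constant $L$. Suppose that a run has at least $n\ge1$ selected samples and that all its observations satisfy $y_s\ge g(t_s)$. Then its largest observed value $Y$ satisfies*

$$
\max g-Y\le\frac{c(L/\lambda)\,L}{n+1}.
$$

*Proof.* Let $z$ maximize $g$. We may assume $g(z)>Y$, so $z$ is never sampled.

Among $0$, $1$ and the first $n$ selected samples, two points lie within $1/(n+1)$ of each other. They are not the pair $0,1$, so the one observed later is a selected sample $t$. Consider the model at the moment when $t$ is selected. By (4), $r(t)\le1/(n+1)$.

Every observation satisfies $y_s+L|z-t_s|\ge g(z)$, so $\bar f(z)\ge g(z)>y^+$. Theorem 1 gives

$$
y^+-\mu(z)\le g(z)-\mu(z)\le2L\,r(z)\le\frac L\lambda\,\sigma(z). \tag{7}
$$

The argument of $h$ in (5) is thus at least $-L/\lambda$ at $z$. By (4), it is at most $0$ at $t$. Since $t$ maximizes $q$,

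$$
h(-L/\lambda)\,\sigma(z)\le q(z)\le q(t)\le h(0)\,\sigma(t).
$$

Squaring yields $2r(z)\le c(L/\lambda)\,r(t)$. Finally, $\mu(z)\le Y$ and (7) give

$$
g(z)-Y\le2L\,r(z)\le\frac{c(L/\lambda)\,L}{n+1}.\qquad∎
$$

### 6.2 Convergence on the pseudo-tree

Lemma 1 does not require $g$ to be the function that the agent observes. We can therefore obtain $g$ by freezing the variables of the descendants.

**Theorem 2.** *For Lipschitz continuous utility functions and arbitrary kernel scales $\lambda_i>0$, the output of D-Bay satisfies*

$$
0\le\max G-G(\hat x)\le\sum_{i=1}^N\varepsilon_i,\qquad
\varepsilon_i=\frac{c(L_i/\lambda_i)\,L_i}{n_i+1}.
$$

*Hence $G(\hat x)\to\max G$ as $\min_i n_i\to\infty$, and every limit point of the outputs is a global maximizer. If $\lambda_i\ge L_i$, then $\varepsilon_i\le46L_i/(n_i+1)$.*

*Proof.* Let $E_i=\varepsilon_i+\sum_{k\in C_i}E_k$. We show by induction from the leaves that, for every $p$ received by $a_i$:

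- **(a)** $U_i(p)=G_i(p,\hat t,\hat w)$, where $(\hat t,\hat w)$ is the assignment of the subtree that assignment propagation produces from $p$;
- **(b)** $U_i(p)\ge G_i(p,t,w)-E_i$ for all $t$ and $w$.

Assume both statements for the children of $a_i$. For a leaf, nothing is assumed.

For (a), note that $U_i(p)$ is the value (6) at $\hat t$. Substituting (a) for each child turns (6) into (2).

For (b), fix $w$ and put

$$
g(t)=G_i(p,t,w)-\sum_{k\in C_i}E_k .
$$

This function has Lipschitz constant $L_i$. Compare (6) with (2), using (b) for the children and property (1). This shows that the observation at every sample $t$ is at least $g(t)$. Lemma 1 gives $U_i(p)\ge\max g-\varepsilon_i$, which is (b).

At the root, (a) and (b) read $G(\hat x)=U_1\ge\max G-\sum_i\varepsilon_i$. The statement on limit points follows from the continuity of $G$. ∎

### 6.3 Summary

Theorem 1 is the kernel scale theorem, and Theorem 2 contains the convergence claim of Fransman et al. as the case $\lambda_i\ge L_i$. The weighted average replaces the case analysis around the peak of $\bar f$. Lemma 1 replaces the three lemmas on regions together with the external density theorem. Freezing the descendants removes the assumption that children optimize exactly.

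## 7. Example

The following example shows why convergence results for continuous functions cannot simply be applied to one agent after another. Let a root control $p$, let its child control $t$, and take the single utility function

$$
f(p,t)=\big(p-\tfrac12\big)t+\max\big(0,\tfrac14-|t-\tfrac34|\big).
$$

The child starts from $0,\frac12,1$ and selects one sample. Its posterior mean is $(p-\frac12)t$, and $\sigma(t+\frac12)=\sigma(t)$ on $[0,\frac12]$.

For $p<\frac12$, the selected sample therefore lies in $(0,\frac12)$, and the reply is $0$. For $p>\frac12$, it lies in $(\frac12,1)$. As $p\downarrow\frac12$, the function $q$ tends uniformly to $h(0)\sigma$, so this sample tends to $\frac34$ and the reply tends to $\frac14$.

The root thus observes a discontinuous function, although $f$ is Lipschitz continuous. Lemma 1 still applies, because it needs only a Lipschitz function below the observations.

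## 8. Conclusions

Both guarantees of D-Bay follow from the inequality $\bar f-\mu\le2Lr$. The resulting proof is elementary and covers finite sample budgets at every level of the pseudo-tree. It also shows that the agents need not know the Lipschitz constants in order to converge, since the kernel scale affects only the constant in the error bound.

That bound has the same order as the worst-case error of an equidistant grid, so it does not explain the advantage that Fransman et al. observed in simulations. Bounds that depend on the shape of the objective near its maximizers are a natural subject for future work.

## Appendix A. Posterior of the Dirichlet kernel

Formula (3) is the classical conditional law of a Brownian bridge. A derivation is included for completeness.

Let $W$ be a centered Gaussian process with covariance $\kappa$, so that $W(0)=W(1)=0$. The model is $m+W$, where $m$ is the line through the endpoint observations. For $t\in[t_{s-1},t_s]$, put

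$$
R=W(t)-\frac{v\,W(t_{s-1})+u\,W(t_s)}{u+v}.
$$

For every sample $t_j$, the function $\kappa(\cdot,t_j)$ is affine on $[t_{s-1},t_s]$. Hence $R$ is uncorrelated with every $W(t_j)$, and so it is independent of the observations. As $m$ is affine, the posterior mean is the linear interpolant in (3). The posterior variance is

$$
\operatorname{Var}R=\operatorname{Cov}\big(R,W(t)\big)
=\lambda^2\Big(t-t^2-\frac{v\,t_{s-1}+u\,t}{u+v}+t^2\Big)
=\lambda^2\frac{uv}{u+v}.
$$
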